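\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\sumin{\sum_{i=1}^n}
\def\tr{{\rm t}}
\def\E{{\rm E}}
\def\d{{\rm d}}
\def\im{{\rm i}}
\def\midd{\,|\,}
\def\eps{\varepsilon}
\def\ZZ{{\cal Z}}
\def\CA{{\cal A}}
\def\defi{{\rm def}}

\begin{document}

\title{Focussed Information in the Linear Hazard Regression Model:\\
What a Cohort Is Worth to One Patient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We ask how much a censored cohort of $n$ individuals, following Aalen's
linear hazard model, tells us about one given patient when no estimand
or loss function is singled out. The yardstick is the number $m$ of
independent life-lengths from that patient's own distribution that can be
generated from the cohort, with error measured by Le Cam's deficiency.
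We work on a finite time interval, with bounded covariates and bounded
censoring hazards, near a Lipschitz reference model with positive hazards.
The limiting deficiency jumps from 0 to 1 as $m/n$ passes an explicit
threshold. For regressor functions of H\"older smoothness below $1/2$,
the threshold is determined by the patient's zonoid depth in the risk set,
and is reached by thinning the observed deaths. For smoothness above $1/2$
it is determined by Fisher information, and is reached by thinning with
signed probabilities. Exact procedures obey the zonoid bound for every $n$,
under either kind of smoothness. When some covariate effects are bounded by
constants times $n^{-1/2}$, we find the limiting deficiency explicitly in
both regimes, along with the patient-specific and time-varying use of the
covariates by which it is approached.

\bigskip
\noindent{\bf Keywords and phrases:}
Aalen's linear model, comparison of experiments, covariate selection,
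effective sample size, focussed inference, thinning, zonoid depth

\section{Introduction: How Many Patients Like This One?}
\label{section:intro}

Suppose that $n$ individuals have been followed over a time window
$[0,\tau]$, giving data $(T_i,\delta_i,x_i)$. Here $x_i$ holds $r$
covariates, $T_i$ is the time at which observation ended, and $\delta_i$
tells whether it ended in death. In the model of Aalen (1980), an
individual with covariate vector $z$ has hazard rate
$$h(u\midd z)=z^\tr\alpha(u),$$
with $\alpha=(\alpha_1,\ldots,\alpha_r)^\tr$ a vector of unknown functions.
A new patient now arrives, with covariate vector $x$ and survival function
$S(t\midd x)$.

Hjort (2026) asks which covariates should be used on this patient's behalf.
In the spirit of Claeskens and Hjort (2003), he ranks submodels by their
estimated mean squared error for the patient's cumulative hazard; see also
Gandy and Hjort (2026). He notes that the ranking may change with the time
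window, and proposes studying the problem with the doubtful effects of
size $1/\sqrt n$. Behind this lies a question that refers to no particular
window or estimand. How much information does the cohort hold about this
patient, and how should the covariates be used to get at all of it?

The ideal data for the patient would be $m$ independent life-lengths with
hazard $h(u\midd x)$, followed without censoring up to $\tau$. We call these
$m$ {\it twins}, and write $Q_{m,\alpha}$ for their law. A {\it procedure}
$\Psi$ is a randomised map from cohort data to purported twin data, and its
output has law $P^\Psi_{n,\alpha}$. For a set $\Theta$ of regressor functions,
the deficiency of Le Cam (1964) is
\begin{equation}\label{eq:def}
\defi_n(\Theta)=\inf_\Psi\,\sup_{\alpha\in\Theta}
   \|P^\Psi_{n,\alpha}-Q_{m,\alpha}\|,
\end{equation}
where $\|P-Q\|=\sup_E|P(E)-Q(E)|$. If this is small, then every analysis
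of $m$ real twins can be matched from the cohort, with nearly the same risk
for every loss function with values in $[0,1]$.

We determine the behaviour of (\ref{eq:def}) when $m/n\to\rho$. The
conditions, given in Section \ref{section:framework}, are that covariates
and censoring hazards are bounded, and that $\Theta$ is a small neighbourhood
of a Lipschitz reference function giving positive hazards, with H\"older
smoothness $s\in[0,1]$. There are three main findings.

First, there is a sharp rate of exchange between cohort members and twins
(Theorem \ref{thm:threshold}). The deficiency tends to 0 for $\rho$ below
a threshold and to 1 for $\rho$ above it. For $s<1/2$, which includes
Aalen's model without smoothness assumptions, the threshold is a number
$\kappa_Z$ given by the zonoid depth of $x$ among those at risk.
For $s>1/2$ it is a number $\kappa_F\ge\kappa_Z$ given by Fisher information.
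The two can be far apart. With $q$ independent fair binary covariates,
no censoring and no covariate effects at the reference point, they are
$2^{-q}$ and $1/(1+q)$.

Second, twins can be produced {\it exactly}, up to an observable stopping
time and without estimating anything (Theorem \ref{thm:exact}). No exact
procedure can exceed the zonoid bound, for any $n$ and any $s$
(Theorem \ref{thm:bound}).

Third, in the local framework proposed by Hjort, where some effects satisfy
$|\alpha_j(u)|\le B_j/\sqrt n$, one may obtain more twins by matching the
patient only partly. For $s\neq1/2$, and for $\rho$ below the threshold of
the narrow model, we prove that
$$\defi_n\to2\Phi(\tfrac12\sqrt R)-1,\qquad
  R=\rho\int_0^\tau\beta(u)^2\,{S(u\midd x)\over h(u\midd x)}\,\d u,$$
with $S$ and $h$ taken at the reference point (Theorem \ref{thm:selection}).
Here $\Phi$ is the standard normal distribution function, and $\beta(u)$ is
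a weighted $\ell_1$ distance from $x$ to a zonoid if $s<1/2$, and to an
ellipsoid if $s>1/2$. The nearest point tells which covariates to include
at time $u$, and to what extent. No procedure, with or without data-driven
model selection, does better by the criterion (\ref{eq:def}).

The comparison of experiments goes back to Blackwell (1953) and Le Cam
(1964); see Torgersen (1991), also for the classical role of zonoids in that
theory. Hansen and Torgersen (1974) compared linear normal experiments
through their information matrices, which is the pattern behind $\kappa_F$.
Mu, Pomatto, Strack and Tamuz (2021) treat large-sample comparison with two
parameter values, and Axelrod et al.~(2024) ask how far a sample can be
enlarged within its own model. Thomassen et al.~(2024) define an effective
sample size for an individual prediction by matching variances. Our results
show when matching variances, over all short time windows, is and is not
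enough for the cohort to replace that many twins. We know of no earlier
determination of this rate of exchange for a hazard regression model.

Several of our tools are borrowed. Thinning is due to Lewis and Shedler
(1979) and Ogata (1981), zonoid depth to Koshevoy and Mosler (1997), and
weights that balance covariates are familiar from e.g.~Zubizarreta (2015).
The device of finding a signed kernel and discarding its negative part
is used for location models by Lou, Bresler and Pananjady (2024).
That smoothness $1/2$ is critical for equivalence with Gaussian experiments
is known from Nussbaum (1996) and Brown and Zhang (1998). Our lower bounds
share with the latter paper the use of priors on rapidly varying functions.

Section \ref{section:framework} defines the two information measures.
Sections \ref{section:exact} and \ref{section:signed} construct twins,
and Section \ref{section:lower} gives the matching lower bounds.
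These are combined in Section \ref{section:main}. Some cases are worked
out in Section \ref{section:calculations}, and
Section \ref{section:concluding} contains concluding remarks.

\section{Two Measures of Focussed Information}
\label{section:framework}

Let $N_i(t)=I\{T_i\le t,\delta_i=1\}$ and $Y_i(u)=I\{T_i\ge u\}$, so that
$N_i$ has intensity $Y_i(u)x_i^\tr\alpha(u)$. For the standard counting
process facts that we use, see Andersen, Borgan, Gill and Keiding
(1993, Ch.~II). We write $(X,Y)$ for a generic $(x_i,Y_i)$, and assume the
following.
\begin{itemize}
\item[(A1)] The individuals are i.i.d., $X$ is bounded, and $\E XX^\tr$
is invertible.
\item[(A2)] Given $X$, the censoring time is independent of the life-length,
and has a hazard rate on $[0,\tau)$ bounded by a constant. This rate may
depend on $X$ in any way. The covariate and censoring laws do not depend
on $\alpha$.
\item[(A3)] The reference function $\alpha_0$ is Lipschitz, and
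$h_0(u\midd z)=z^\tr\alpha_0(u)$ is bounded away from zero on $[0,\tau]$,
for $z$ in the support of $X$ and for $z=x$.
\end{itemize}
A subscript 0 refers to $\alpha_0$, and we abbreviate
$h_0(u)=h_0(u\midd x)$ and $S_0(u)=S_0(u\midd x)$.
For $0<s\le1$, let $\Theta(s,\eps)$ consist of all $\alpha=\alpha_0+f$ with
$$\sup_u|f(u)|\le\eps\quad{\rm and}\quad|f(u)-f(u')|\le|u-u'|^s.$$
For $s=0$ the second requirement is replaced by measurability.
We always take $\eps$ so small that the hazards stay bounded away from zero.
Limits are taken with $m/n\to\rho\in(0,\infty)$. Positive constants $c,C$
may change from line to line, but do not depend on $n$ or on $\alpha$.
The procedures in (\ref{eq:def}) may use $\alpha_0$ and the covariate and
censoring laws. A twin sample, real or purported, is identified with its
counting process $N^*$ on $[0,\tau]$, and $Y^*(u)=m-N^*(u-)$.

The {\it zonoid} of the risk set, and its empirical version, are
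\begin{align*}
\ZZ(u)&=\{\E_0Y(u)a(X)X\colon\ 0\le a(\cdot)\le1\},\\
\ZZ_n(u)&=\Bigl\{n^{-1}\sumin a_iY_i(u)x_i\colon\ 0\le a_i\le1\Bigr\}.
\end{align*}
Both are compact and convex, contain the origin, and decrease with $u$.
The support function of $\ZZ(u)$ is $\psi_u(v)=\E_0Y(u)(v^\tr X)^+$.
The Fisher information matrix at time $u$ is the positive definite
$$\Gamma(u)=\E_0\{Y(u)XX^\tr/h_0(u\midd X)\}.$$
Now define
$$D(u)=\max\{d\ge0\colon dx\in\ZZ(u)\},\qquad
  F(u)={h_0(u)\over x^\tr\Gamma(u)^{-1}x},$$
and
\begin{equation}\label{eq:kappa}
\kappa_Z=\min_{0\le u\le\tau}{D(u)\over S_0(u)},\qquad
\kappa_F=\min_{0\le u\le\tau}{F(u)\over S_0(u)}.
\end{equation}
In a model with an intercept, $D(u)/\E_0Y(u)$ is the zonoid depth of $x$
in the covariate distribution of those at risk. The number $nF(u)$ is the
number of twins at risk for which the Nelson--Aalen increment at $u$ has
the same asymptotic variance as the optimally weighted Aalen estimator of
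Huffer and McKeague (1991).

We have $D\le F$. Indeed, if $Dx=\E_0YaX$ with $0\le a\le1$, then
$\E_0Ya^2h_0(u\midd X)\le Dh_0(u)$. The Cauchy--Schwarz inequality gives
$(Dv^\tr x)^2\le Dh_0\,v^\tr\Gamma v$, and we take $v=\Gamma^{-1}x$.

It is convenient to treat the two cases, called Z and F, together.
Let $\CA_\rho(u)$ be the compact convex set
$$\{y\colon\rho S_0(u)y\in\ZZ(u)\}\quad\hbox{in case Z},\qquad
  \{y\colon\rho S_0(u)\,y^\tr\Gamma(u)^{-1}y\le h_0(u)\}
  \quad\hbox{in case F}.$$
Its support function $\chi_u(v)$ is, respectively,
\begin{equation}\label{eq:chi}
{\psi_u(v)\over\rho S_0(u)}\qquad{\rm and}\qquad
\Bigl\{{h_0(u)\,v^\tr\Gamma(u)v\over\rho S_0(u)}\Bigr\}^{1/2}.
\end{equation}
Thus $x\in\CA_\rho(u)$ for all $u$ precisely when $\rho$ is at most the
relevant number in (\ref{eq:kappa}).

By (A1)--(A3), $\log\E_0\{Y(u)\midd X\}$ and $\log h_0(u\midd X)$ are
Lipschitz in $u$, uniformly in $X$. Hence
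$e^{-C|u-u'|}\ZZ(u')\subset\ZZ(u)$ and
$e^{-C|u-u'|}\Gamma(u')\le\Gamma(u)$ in the matrix order.
It follows that $D$, $F$ and $\chi_u(v)$ are continuous in $u$.
It also follows that for $\rho_1<\rho_2$,
\begin{equation}\label{eq:nested}
\CA_{\rho_2}(u')\subset\CA_{\rho_1}(u)
\quad\hbox{whenever $|u-u'|$ is small enough.}
\end{equation}

We shall also make twins of surrogate patients, whose covariates may change
with time. A {\it profile} is a left-continuous step function $y$, with
values in $\mathbb R^r$, such that $y(u)^\tr\alpha_0(u)=h_0(u)$ for all $u$.
The basic example is $y\equiv x$. Let $Q^y_{m,\alpha}$ be the law of $m$
twins with hazard $y(u)^\tr\alpha(u)$, which is bounded away from zero for
small $\eps$. Their survival function is at most $e^{C\eps}S_0$. So if
$\rho_1>\rho$ and $\eps$ is small, the Dvoretzky--Kiefer--Wolfowitz
inequality gives
\begin{equation}\label{eq:dkw}
Q^y_{m,\alpha}\{Y^*(u)\le n\rho_1S_0(u)\hbox{ for all }u\}\ge1-Ce^{-cn}
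\quad\hbox{for }\alpha\in\Theta(0,\eps).
\end{equation}

\section{Exact Twins and the Zonoid Bound}
\label{section:exact}

The {\it thinning procedure} for a profile $y$ starts with $m$ twins alive
and moves forward in time. At time $u$ it finds numbers $a_i(u)\in[0,1]$ with
\begin{equation}\label{eq:balance}
\sumin a_i(u)Y_i(u)x_i=Y^*(u)y(u),
\end{equation}
taking the solution of smallest Euclidean norm. If individual $i$ dies at
time $u$, then with probability $a_i(u)$ one twin is declared dead at that
time. Equation (\ref{eq:balance}) is solvable when
$Y^*(u)y(u)/n\in\ZZ_n(u)$. We stop at $\sigma$, the infimum of the times
at which this fails, with $\sigma=\tau$ if there are none. All ingredients
are left-continuous step functions, so the $a_i$ are predictable and are
defined on $(0,\sigma]$. For $y\equiv x$ the procedure uses nothing but
the data, $x$ and $m$.

\begin{theorem}\label{thm:exact}
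For every $n$ and $m$, and every $\alpha$ giving bounded nonnegative hazards,
there are, on an extension of the probability space, $m$ independent
life-lengths with hazard $y(u)^\tr\alpha(u)$ whose counting process equals
the output $N^*$ on $[0,\sigma]$. In particular, the law of the output is
within $\Pr_\alpha\{\sigma<\tau\}$ of $Q^y_{m,\alpha}$.
\end{theorem}

\begin{proof}
Give each individual an independent uniform variable $U_i$, revealed at
death, and accept the death if $U_i\le a_i(T_i)$. On $(0,\sigma]$ the accepted
deaths have intensity
$$\sumin a_i(u)Y_i(u)x_i^\tr\alpha(u)=Y^*(u)\,y(u)^\tr\alpha(u).$$
For the purposes of the proof, give the twins alive at $\sigma$ fresh
independent remaining life-lengths with hazard $y^\tr\alpha$. The completed
process has intensity $\{m-N^*(u-)\}y(u)^\tr\alpha(u)$ on all of $(0,\tau]$.
This depends only on its own past, and is therefore also its intensity in
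its own filtration. That intensity determines the law of a counting
process (Jacod, 1975), and it is the intensity for $m$ independent
life-lengths.
\end{proof}

The proof uses only the form of the intensities, and not (A1)--(A3).
Any one-sample method can now be applied to the patient. For example,
by Massart (1990), with probability at least $1-\gamma$,
$$|1-N^*(t)/m-S(t\midd x)|\le\{\log(2/\gamma)/(2m)\}^{1/2}
  \quad\hbox{for all }t\le\sigma.$$
We next find out when the procedure reaches $\tau$.

\begin{lemma}\label{lem:zonoid}
Fix $u$, a vector $w\in\ZZ(u)$, and $\theta\in(0,1)$. For small $\eps$,
$$\Pr\nolimits_\alpha\{\theta w\in\ZZ_n(u)\}\ge1-Ce^{-cn}
  \quad\hbox{for all }\alpha\in\Theta(0,\eps).$$
\end{lemma}

\begin{proof}
Write $w=\E_0Y(u)a(X)X$ with $0\le a\le1$, and put
$M=\E_0Y(u)a(X)XX^\tr$. Both $w$ and, almost surely, $a(X)X$ lie in the
range of $M$. Let $w_n$ and $M_n$ be the corresponding sample averages.
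Their means under $\alpha$ differ from $w$ and $M$ by $O(\eps)$.
Given $\eta>0$, Hoeffding's inequality therefore shows that for small $\eps$
they are within $\eta$ of $w$ and $M$, with probability at least
$1-Ce^{-cn}$. If $\eta$ is small, $M_n$ is then invertible on the range
of $M$, and $M_n\zeta=w-w_n$ has a solution $\zeta=O(\eta)$. The numbers
$a_i=\theta a(x_i)(1+\zeta^\tr x_i)$ lie in $[0,1]$ and satisfy
$n^{-1}\sum_ia_iY_i(u)x_i=\theta w$.
\end{proof}

\begin{proposition}\label{prop:upperZ}
In case Z, let $y$ be a profile with $y(u)\in\CA_{\rho'}(u)$ for all $u$,
for some $\rho'>\rho$. For small $\eps$, the output of the thinning procedure
has law within $Ce^{-cn}$ of $Q^y_{m,\alpha}$, for all
$\alpha\in\Theta(0,\eps)$.
\end{proposition}

\begin{proof}
Take $\rho<\rho_1<\rho_2<\rho'$. Choose a finite grid
$0=u_0<u_1<\cdots$ ending at $\tau$, containing the jumps of $y$, and with
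$\rho_1S_0(u_{l-1})\le\rho_2S_0(u_l)$. By Lemma \ref{lem:zonoid},
$\rho_2S_0(u_l)y(u_l)\in\ZZ_n(u_l)$ for all $l\ge1$, outside an event of
probability $Ce^{-cn}$. Also, (\ref{eq:dkw}) applies to the completed sample
of Theorem \ref{thm:exact}. When both events hold, we have
$Y^*(u)/n\le\rho_2S_0(u_l)$ for $u\in(u_{l-1},u_l]$, and hence
$Y^*(u)y(u)/n\in\ZZ_n(u_l)\subset\ZZ_n(u)$. So $\sigma=\tau$.
\end{proof}

One might hope to do better by looking ahead in the data, or by creating new
death times. To rule this out we use a very weak notion of exactness.
Consider any randomised rule returning a counting process $N^*$ with jumps
of size one, and a measurable at-risk process $Y^*\ge0$, both bounded by a
constant that may depend on $n$. Here $Y^*$ need not equal $m-N^*(\cdot-)$,
so twins may be censored or enter late. Call the rule {\it exact} on
$\Theta$ if
\begin{equation}\label{eq:exact}
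\E_\alpha N^*(t)=\int_0^t\E_\alpha Y^*(u)\,x^\tr\alpha(u)\,\d u
\quad\hbox{for all }t\le\tau\hbox{ and }\alpha\in\Theta.
\end{equation}
Every independently censored sample of twins satisfies this, including the
sample of Theorem \ref{thm:exact} with $y\equiv x$, censored at $\sigma$.

\begin{theorem}\label{thm:bound}
Assume (A1)--(A3). Suppose that for each polynomial $\phi$ and each vector
$v$, the set $\Theta$ contains $\alpha_0+\theta\phi v$ for all small
$|\theta|$, as is the case for every $\Theta(s,\eps)$. Then for every $n$,
every rule that is exact on $\Theta$ satisfies
$$\E_0Y^*(u)\le nD(u)\quad\hbox{for almost all }u.$$
There is a rule, exact for all $\alpha$, with $\E_0Y^*(u)/n\to D(u)$ for
every $u$.
\end{theorem}

\begin{proof}
Fix $v$, put $\xi_i(u)=v^\tr x_i/h_0(u\midd x_i)$, and define random signed
measures of bounded total variation by
$$\d M^*=\d N^*-Y^*h_0\,\d u,\qquad
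  \d U=\sumin\xi_i\{\d N_i-Y_ih_0(u\midd x_i)\,\d u\}.$$
Along the path $\alpha=\alpha_0+\theta\phi v$, (\ref{eq:exact}) says that
$\E_\alpha\int g\,(\d N^*-Y^*x^\tr\alpha\,\d u)=0$ for all bounded measurable
$g$. For fixed $n$ the likelihood ratio has a bounded derivative in $\theta$,
equal to $\int\phi\,\d U$ at zero. Differentiation gives
$$\E_0\Bigl(\int g\,\d M^*\int\phi\,\d U\Bigr)
  =v^\tr x\int g(u)\phi(u)\,\E_0Y^*(u)\,\d u.$$
Products of polynomials determine a finite signed measure on $[0,\tau]^2$.
So $\E_0(\d M^*\otimes\d U)$ is concentrated on the diagonal, where it has
density $v^\tr x\,\E_0Y^*(u)$.

A product measure charges the diagonal only through common atoms of its
factors. Since the jumps $\Delta N^*$ are 0 or 1, for any Borel set $J$
we obtain
$$v^\tr x\int_J\E_0Y^*\,\d u
 =\E_0\sumin\int_J\Delta N^*\xi_i\,\d N_i
 \le\E_0\sumin\int_J\xi_i^+\,\d N_i=n\int_J\psi_u(v)\,\d u.$$
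Letting $v$ run through a countable dense set shows that
$n^{-1}\E_0Y^*(u)\,x\in\ZZ(u)$ for almost all $u$, which is the bound.

For the last claim, let $D_n(u)=\max\{d\colon dx\in\ZZ_n(u)\}$, and thin
according to (\ref{eq:balance}) with $y\equiv x$ and
$Y^*(u)=\lfloor nD_n(u)\rfloor$. Then $N^*$ has intensity $Y^*x^\tr\alpha$.
Lemma \ref{lem:zonoid} gives $\liminf\E_0D_n(u)\ge D(u)$. Taking means in
$D_n(u)v^\tr x\le n^{-1}\sum_iY_i(u)(v^\tr x_i)^+$ gives
$\E_0D_n(u)\le D(u)$.
\end{proof}

{\sc Remark.}
The bound involves all $r$ covariates even if some components of $\alpha_0$
vanish. A rule that must be exact in the full model therefore gains nothing
by discovering from the data that a covariate is inactive.

\section{Thinning with Signed Probabilities}
\label{section:signed}

Thinning needs $a_i(1-a_i)\ge0$ for every death. We now show that when
deaths may be pooled over short intervals, it is enough that this holds
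strictly on average. That is the source of the difference between
$\kappa_Z$ and $\kappa_F$. The first step is a saddlepoint calculation for
sums of Bernoulli variables whose `probabilities' may lie outside $[0,1]$.

\begin{lemma}\label{lem:signed}
Let $a_1,\ldots,a_N$ be real, with $|a_l|\le a_0$ and
$\sum_la_l(1-a_l)\ge c_0N$ for some $c_0>0$. Write
$\Pi(z)=\prod_l(1-a_l+a_lz)=\sum_jp_jz^j$. Then
$\sum_jp_j^-\le Ce^{-cN}$, with $c$ and $C$ depending only on $a_0$ and $c_0$.
\end{lemma}

\begin{proof}
Since $\sum|p_j|\le(1+2a_0)^N$ we may assume that $N$ is large. Note that
$c_0\le1/4$. Put $k(t)=\log\Pi(e^t)$ and
$a_l(t)=a_le^t/(1-a_l+a_le^t)$. There is a $t_0>0$, depending only on $a_0$
and $c_0$, such that for $|t|\le t_0$ all denominators exceed $1/2$ and
$$k'(t)=\sum_la_l(t),\qquad
  k''(t)=\sum_la_l(t)\{1-a_l(t)\}\in[\tfrac12c_0N,\tfrac14N].$$
By Fourier inversion,
\begin{equation}\label{eq:fourier}
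p_je^{tj-k(t)}={1\over2\pi}\int_{-\pi}^\pi e^{-\im j\theta}
   \prod_l\{1-a_l(t)+a_l(t)e^{\im\theta}\}\,\d\theta.
\end{equation}
For every real $a$,
\begin{equation}\label{eq:modulus}
|1-a+ae^{\im\theta}|^2=1-2a(1-a)(1-\cos\theta),
\end{equation}
so the integrand has modulus at most $\exp\{-k''(t)(1-\cos\theta)\}$.

Suppose $|j-k'(0)|\le\frac12c_0t_0N$. Then $j=k'(t)$ for some
$|t|\le t_0$. With this $t$ and $\theta=w/\sqrt{k''(t)}$, the integrand is
$\exp\{-\frac12w^2+O(N^{-1/2})\}$ for bounded $w$, and its modulus is
everywhere at most $\exp(-2w^2/\pi^2)$. So $p_j>0$ as soon as $N$ exceeds
a number depending only on $a_0$ and $c_0$.

For all other $j$, use $t=\pm2c_0t_0$ with the sign of $j-k'(0)$.
Then (\ref{eq:fourier}) gives
$$|p_j|\le e^{k(t)-tj}\le\exp[t\{k'(0)-j\}+Nt^2/8]
  \le\exp(-\tfrac12c_0^2t_0^2N).$$
There are at most $N+1$ such coefficients.
\end{proof}

\begin{proposition}\label{prop:upperF}
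In case F, let $y$ be a profile with $y(u)\in\CA_{\rho'}(u)$ for all $u$,
for some $\rho'>\rho$, and let $1/2<s\le1$. For small $\eps$ there is a
procedure whose output has law within $Cn^{1/2-s}(\log n)^s$ of
$Q^y_{m,\alpha}$, for all $\alpha\in\Theta(s,\eps)$.
\end{proposition}

\begin{proof}
{\it The weights.} Take $\rho<\rho_1<\rho_2<\rho'$ and let
$$\Gamma_n(u)=n^{-1}\sumin{Y_i(u)x_ix_i^\tr\over h_0(u\midd x_i)},\qquad
  a_i(u)=\rho_1S_0(u)\,{y(u)^\tr\Gamma_n(u)^{-1}x_i\over h_0(u\midd x_i)}.$$
Let $\sigma$ be the infimum of the times at which
$\Gamma_n(u)\ge(\rho_2/\rho')\Gamma(u)$ fails, or $\tau$ if there are none.
We have $\Gamma_n(u)\ge e^{-C(u'-u)}\Gamma_n(u')$ for $u\le u'$, and $\Gamma$
is continuous. Hoeffding's inequality on a fine fixed grid therefore gives
$\Pr_\alpha\{\sigma<\tau\}\le Ce^{-cn}$ for small $\eps$.

On $(0,\sigma]$ the $a_i$ are predictable and bounded, and
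\begin{equation}\label{eq:drift}
\sumin a_iY_ix_i^\tr\alpha=f(u),\quad\hbox{where }
f(u)=n\rho_1S_0(u)\,y(u)^\tr\alpha(u)
\end{equation}
is non-random. Moreover,
$$\sumin a_i(1-a_i)Y_ih_0(u\midd x_i)
 =n\rho_1S_0(h_0-\rho_1S_0\,y^\tr\Gamma_n^{-1}y)
 \ge n\rho_1S_0h_0(1-\rho_1/\rho_2).$$
Replacing $\alpha_0$ by $\alpha$ changes the left side by $O(n\eps)$, so for
small $\eps$,
\begin{equation}\label{eq:slack}
\sumin a_i(1-a_i)Y_ix_i^\tr\alpha\ge cn.
\end{equation}
Regard a death of individual $i$ at time $u\le\sigma$ as a point carrying
weight $a_i(u)$. For the purposes of the proof, continue after $\sigma$ with
an independent Poisson process of rate $2f$, whose points carry weight $1/2$.
The analogues of (\ref{eq:drift}) and (\ref{eq:slack}) then hold on all of
$(0,\tau]$, and the total intensity is at most $Cn$. The actual procedure
returns an arbitrary output if $\sigma<\tau$, at a cost of $Ce^{-cn}$.

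{\it The counts.} Let $\lambda$ be a large constant times $\log n$. Divide
$(0,\tau]$ into cells with lengths between $\lambda/n$ and $2\lambda/n$, on
each of which $y$ is constant. For a cell $J$, form
$$\Pi(z)=\prod(1-a+az)=\sum_jp_jz^j,$$
the product being over the weights $a$ of the $N$ points in $J$.
Note that $\sum_jp_j=1$. Draw a count for the cell from the probabilities
$p_j^+/(1+\nu)$, where $\nu=\sum_jp_j^-$. These are at $\ell_1$ distance
$2\nu$ from the $p_j$.

In what follows, means are conditional on everything before the start of
$J$, including earlier draws. The bound on the intensity makes $N$
stochastically smaller than a Poisson variable with mean $C\lambda$, so
all means below exist. The running product $\Pi_u(z)$ jumps by
$(z-1)a\,\Pi_{u-}(z)$ at a point of weight $a$. By (\ref{eq:drift}), its mean
solves a linear differential equation with coefficient $(z-1)f(u)$. Thus
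$$\E\,\Pi(z)=\exp\Bigl\{(z-1)\int_Jf\,\d u\Bigr\},$$
and the $\E p_j$ are exactly the Poisson probabilities with mean
$\int_Jf\,\d u$. The conditional law of the drawn count is therefore within
$\E\nu$ of this Poisson law.

We show that $\E\nu\le Ce^{-c\lambda}$. By (\ref{eq:slack}) and Bernstein's
inequality for martingales with bounded jumps, we have $N\le C\lambda$ and
$\sum a(1-a)\ge c\lambda$ outside an event $E$ of probability at most
$2e^{-c\lambda}$. Outside $E$ we also have $N\ge4\sum a(1-a)\ge c\lambda$,
so Lemma \ref{lem:signed} gives $\nu\le Ce^{-c\lambda}$ there.
To handle $E$, note from (\ref{eq:modulus}) and (\ref{eq:slack}) that
$|\Pi_u(z)|^2$ is a supermartingale when $|z|=1$. Parseval's identity then
gives $\E\sum_jp_j^2\le1$. Since $\nu^2\le(N+1)\sum_jp_j^2$, two applications
of the Cauchy--Schwarz inequality yield
$$\E\,\nu I_E\le\{\E(N+1)I_E\}^{1/2}
  \le\{\E(N+1)^2\Pr(E)\}^{1/4}\le Ce^{-c\lambda}.$$
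Coupling cell by cell, the drawn counts are jointly within
$Cne^{-c\lambda}\le C/n$ of independent Poisson counts.

{\it The twins.} Spread each count uniformly and independently over its cell.
Independent Poisson counts would give a Poisson process whose intensity
$\bar f$ is the cell average of $f$. Within each cell, $f/n$ is bounded away
from zero and is H\"older of order $s$. The Hellinger bound for Poisson
processes shows that the processes with intensities $\bar f$ and $f$ are
at distance at most
$$\Bigl\{\int_0^\tau(f^{1/2}-\bar f^{1/2})^2\,\d u\Bigr\}^{1/2}
  \le Cn^{1/2}(\lambda/n)^s.$$
Finally, accept a point at $u$ as the death of a twin with probability
$Y^*(u)/\{n\rho_1S_0(u)\}$, stopping if this exceeds 1. Applied to a Poisson
process with intensity $f$, this gives intensity $Y^*y^\tr\alpha$. By the
proof of Theorem \ref{thm:exact} and by (\ref{eq:dkw}), the result is within
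$Ce^{-cn}$ of $Q^y_{m,\alpha}$. Adding the errors completes the proof.
\end{proof}

\section{Lower Bounds for All Procedures}
\label{section:lower}

To show that these constructions cannot be improved, we perturb $\alpha_0$
with independent random signs on many small cells. Real twins are correlated
with the signs. Purported twins can be correlated with them only through the
cohort, and the support function (\ref{eq:chi}) turns out to limit that
correlation.

\begin{proposition}\label{prop:lower}
Consider case Z with $s<1/2$, or case F with $s\le1$. For a step function
$v$ with values in $\mathbb R^r$, put
$$b(u)=\{v(u)^\tr x-\chi_u(v(u))\}^+,\qquad
  R_v=\rho\int_0^\tau b^2S_0/h_0\,\d u.$$
There are finite sets $\Theta_n^v$, contained in $\Theta(s,C/\sqrt n)$ for
large $n$, whose members satisfy
$|\alpha_j-\alpha_{0,j}|\le\sup_u|v_j(u)|/\sqrt n$ for each $j$, such that
$$\liminf_{n\to\infty}\defi_n(\Theta_n^v)\ge2\Phi(\tfrac12\sqrt{R_v})-1.$$
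\end{proposition}

\begin{proof}
We may assume $R_v>0$.

{\it The prior.} Divide $[0,\tau]$ into equal cells $J_1,\ldots,J_K$, with
$K=\lceil n\log n\rceil$ in case Z and $K=\lceil\log n\rceil$ in case F.
In this proof a subscript $k$ on a fixed function of time denotes its value
at the midpoint of $J_k$. Let $\phi_n(u)$ be the minimum of 1 and
$K\log n$ times the distance from $u$ to the nearest cell boundary.
For signs $\omega\in\{-1,1\}^K$, define
$$\tilde v(u)=\phi_n(u)v_k,\qquad
  \alpha_\omega(u)=\alpha_0(u)+n^{-1/2}\omega_k\tilde v(u)
  \qquad\hbox{for }u\in J_k.$$
The perturbation has H\"older constant at most $Cn^{-1/2}(K\log n)^s$, which
tends to zero. Also, $\tilde v\to v$ boundedly and in measure.
Let $\Theta_n^v$ consist of the $\alpha_\omega$, and draw $\omega$ uniformly.
For an arbitrary procedure we compare two joint laws of $(\omega,N^*)$,
one with real twins and one with purported twins. Their distance is at most
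the supremum in (\ref{eq:def}).

{\it Cell scores.} With $\xi_i(u)=\tilde v(u)^\tr x_i/h_0(u\midd x_i)$, let
\begin{align*}
V_k&=n^{-1/2}\sumin\int_{J_k}\xi_i\{\d N_i-Y_ih_0(u\midd x_i)\,\d u\},\\
V_k^*&=n^{-1/2}\int_{J_k}(\d N^*-Y^*h_0\,\d u).
\end{align*}
For bounded piecewise continuous $w$, the cohort and the real twins satisfy
\begin{equation}\label{eq:qv}
\sum_kw_kV_k^2\to\int w\,v^\tr\Gamma v\,\d u,\qquad
\sum_kw_kV_k^{*2}\to\rho\int wS_0h_0\,\d u,\qquad
\max_k|V_k^*|\to0
\end{equation}
in probability. To see this, note that given $\omega$, each $V_k$ or $V_k^*$
is within $C/K$ of a martingale increment. That increment is a sum of
independent terms, and its fourth moment is at most
$C(K^{-2}+n^{-1}K^{-1})$. These bounds sum to $o(1)$ over $k$, which gives
the claim about the maximum. They also show that replacing the squared
increments by the increments of the predictable variation, which are at most
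$C/K$, causes an error with mean zero and variance $o(1)$. The law of large
numbers applied to the predictable variation gives the two limits.

{\it The posterior.} The likelihood ratio of the cohort relative to
$\alpha_0$ is $\prod_k\ell_k(\omega_k)$, where
$$\ell_k(\pm1)=\prod_{i\ {\rm dies\ in}\ J_k}\{1\pm n^{-1/2}\xi_i(T_i)\}\,
  \exp\Bigl(\mp n^{-1/2}\sumin\int_{J_k}Y_i\tilde v^\tr x_i\,\d u\Bigr).$$
Given the cohort, the $\omega_k$ are therefore independent, with means
\begin{equation}\label{eq:posterior}
\pi_k=\tanh\Bigl\{\tfrac12\log{\ell_k(1)\over\ell_k(-1)}\Bigr\}
     =\tanh\{V_k+O(n^{-3/2}d_k)\},
\end{equation}
where $d_k$ is the number of cohort deaths in $J_k$. Conditioning also on
the output of the procedure does not change this. Since $\sum_kd_k\le n$,
(\ref{eq:qv}) gives
\begin{equation}\label{eq:pisquare}
\sum_kw_k\pi_k^2\le\int w\,v^\tr\Gamma v\,\d u+o_p(1)\quad\hbox{for }w\ge0.
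\end{equation}

{\it The test statistic.} Put $g=b/h_0$ and $W=\sum_kg_k\omega_kV_k^*$, and let
$$\mu_1=\rho\int gS_0\,v^\tr x\,\d u,\qquad
  \mu_0=\rho\int gS_0\,\chi_u(v)\,\d u.$$
Then $\mu_1-\mu_0=\rho\int g^2S_0h_0\,\d u=R_v$. For real twins, given
$\omega$, $W$ is a sum of $m$ i.i.d.~terms of size $O(n^{-1/2})$. Its mean
tends to $\mu_1$ and its variance to $R_v$, uniformly in $\omega$. So $W$ is
asymptotically ${\rm N}(\mu_1,R_v)$.

Let $\eta_n\to0$ sufficiently slowly, and let $\Omega_n$ be the set of twin
samples satisfying
$$\max_k|V_k^*|\le\eta_n,\qquad\Bigl|\sum_kg_k^2V_k^{*2}-R_v\Bigr|\le\eta_n,$$
and one further condition, given below for each case. Real twins will lie in
$\Omega_n$ with probability tending to 1. We claim that for purported twins,
\begin{equation}\label{eq:claim}
\sum_kg_kV_k^*\pi_k\le\mu_0+o_p(1)\quad\hbox{on }\{N^*\in\Omega_n\}.
\end{equation}

{\it Proof of (\ref{eq:claim}) in case F.} Let
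$\lambda=\{v^\tr\Gamma v/(\rho S_0h_0)\}^{1/2}$ where $v\ne0$. Where $v=0$
we have $g=0$, and we put $\lambda=1$. By (\ref{eq:chi}),
$$\rho\int g\lambda S_0h_0\,\d u=\int(g/\lambda)\,v^\tr\Gamma v\,\d u=\mu_0.$$
The further condition is $\sum_kg_k\lambda_kV_k^{*2}\le\mu_0+\eta_n$, which
real twins meet by (\ref{eq:qv}). The claim follows from
$V_k^*\pi_k\le\frac12(\lambda_kV_k^{*2}+\pi_k^2/\lambda_k)$ and
(\ref{eq:pisquare}).

{\it Proof of (\ref{eq:claim}) in case Z.} Let $d_k^*$ be the number of twin
deaths in $J_k$, and write
$$\sqrt n\,V_k^*=\min(d_k^*,1)+z_k,\qquad
  z_k=(d_k^*-1)^+-\int_{J_k}Y^*h_0\,\d u.$$
For real twins, $\E z_k^2\le2\E d_k^*(d_k^*-1)+Cn^2/K^2\le Cn^2/K^2$, so
$\E\sum_kz_k^2=o(n)$. The further condition is $\sum_kz_k^2\le n\eta_n$.
By the Cauchy--Schwarz inequality and (\ref{eq:pisquare}), the $z_k$ then
contribute $o_p(1)$ to (\ref{eq:claim}). Since $\tanh t\le t^+$,
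(\ref{eq:posterior}) gives
$$\sqrt n\,\pi_k\le\sumin\int_{J_k}\xi_i^+\,\d N_i+Cn/K+Cd_k/n.$$
At most $m$ cells have $d_k^*\ge1$. The rest of the sum in (\ref{eq:claim})
is hence at most
$$n^{-1}\sum_kg_k\sumin\int_{J_k}\xi_i^+\,\d N_i+Cm/K+C/n.$$
By the law of large numbers this tends in probability to
$\int g\,\psi_u(v)\,\d u=\mu_0$.

{\it Conclusion.} Given the cohort and an output in $\Omega_n$, $W$ is a sum
of independent terms bounded by $C\eta_n$. Its mean is the left side of
(\ref{eq:claim}). Its variance is
$\sum_kg_k^2V_k^{*2}(1-\pi_k^2)=R_v+o_p(1)$, by (\ref{eq:pisquare}).
By the Berry--Esseen theorem, the event
$$\{N^*\in\Omega_n,\ W>\tfrac12(\mu_0+\mu_1)\}$$
has probability at most $1-\Phi(\frac12\sqrt{R_v})+o(1)$ for purported twins.
For real twins its probability tends to $\Phi(\frac12\sqrt{R_v})$. None of the
error bounds depends on the procedure, and the proposition follows.
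\end{proof}

\section{The Rate of Exchange and the Choice of Covariates}
\label{section:main}

We can now say what the cohort is worth to the patient.

\begin{theorem}\label{thm:threshold}
Assume (A1)--(A3), let $m/n\to\rho$, and let $0\le s\le1$.
\begin{itemize}
\item[(i)] If $\rho<\kappa_Z$, then $\defi_n(\Theta(s,\eps))\le Ce^{-cn}$ for
small $\eps$. This is achieved by the thinning procedure, which does not use
$\alpha_0$ or the covariate and censoring laws.
\item[(ii)] If $s>1/2$ and $\rho<\kappa_F$, then
$\defi_n(\Theta(s,\eps))=O(n^{1/2-s}(\log n)^s)$ for small $\eps$.
\item[(iii)] If $s<1/2$ and $\rho>\kappa_Z$, or if $\rho>\kappa_F$, then
$\defi_n(\Theta(s,\eps))\to1$, however small $\eps>0$ is.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (i) and (ii) are Propositions \ref{prop:upperZ} and \ref{prop:upperF}
with $y\equiv x$. In (iii) there is a time $u_0$ with $x\notin\CA_\rho(u_0)$,
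in case Z or case F respectively. Hence some vector $v_0$ has
$v_0^\tr x>\chi_u(v_0)$ for $u=u_0$, and by continuity for all nearby $u$.
Apply Proposition \ref{prop:lower} with $v\equiv Mv_0$, for which
$R_v=M^2R_{v_0}>0$, and let $M\to\infty$.
\end{proof}

We turn to the choice of covariates. Let $I$ be a set of protected
covariates, and suppose that $\alpha_{0,j}=0$ for $j\notin I$. Given bounds
$B_j>0$, and a sequence $\eps_n\to0$ with $\sqrt n\,\eps_n\to\infty$, let
$$\Theta_n=\{\alpha\in\Theta(s,\eps_n)\colon\
   \sup_u|\alpha_j(u)|\le B_j/\sqrt n\hbox{ for }j\notin I\}.$$
We use case Z if $s<1/2$ and case F if $s>1/2$. Let $\kappa_I$ be the
corresponding number in (\ref{eq:kappa}), computed from the covariates in $I$
alone. Projecting $\CA_\rho(u)$ on the coordinates in $I$ gives the set
$\CA_\rho(u)$ of this narrow model. So $\rho\le\kappa_I$ precisely when
every $\CA_\rho(u)$ contains a $y$ with $y_I=x_I$. Define
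\begin{equation}\label{eq:beta}
\beta(u)=\min\{\|y-x\|_B\colon y\in\CA_\rho(u),\ y_I=x_I\},\qquad
\|w\|_B=\sum_{j\notin I}B_j|w_j|.
\end{equation}

\begin{theorem}\label{thm:selection}
Assume (A1)--(A3) and the framework just described, with $m/n\to\rho$ and
$s\in[0,1]$, $s\ne1/2$. If $\rho<\kappa_I$, then
$$\lim_{n\to\infty}\defi_n(\Theta_n)=2\Phi(\tfrac12\sqrt R)-1,\qquad
  R=\rho\int_0^\tau\beta(u)^2\,{S_0(u)\over h_0(u)}\,\d u.$$
This limit is approached arbitrarily closely by making twins of a profile
that nearly minimises (\ref{eq:beta}) at each time. If $\rho>\kappa_I$, the
limit is 1.
\end{theorem}

\begin{proof}
If $\rho>\kappa_I$, argue as for Theorem \ref{thm:threshold}(iii), with a
separating vector that vanishes outside $I$. So let
$\rho<\bar\rho<\kappa_I$ and $\eta\in(0,1)$.

{\it A nearly optimal profile.} For each $u$, mix a minimiser of
(\ref{eq:beta}) with a point of $\CA_{\bar\rho}(u)$ that agrees with $x$ on
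$I$, in proportions $1-\eta$ and $\eta$. Call the mixture $\tilde y(u)$.
The set $\CA_\rho(u)$ is $\rho^{-1}$ or $\rho^{-1/2}$ times the convex set
$\CA_1(u)$, and these sets are uniformly bounded. Hence
$\tilde y(u)\in\CA_{\rho''}(u)$ for some $\rho''>\rho$ not depending on $u$,
and $\|\tilde y(u)-x\|_B\le\beta(u)+C\eta$, with $C$ not depending on $\eta$.

Take $\rho'\in(\rho,\rho'')$. By (\ref{eq:nested}),
$\tilde y(u)\in\CA_{\rho'}(u')\subset\CA_\rho(u')$ when $|u-u'|$ is small,
and then $\beta(u')\le\beta(u)+C\eta$. This shows that $\beta$ is continuous.
Holding $\tilde y$ fixed on the intervals of a fine grid, we obtain a step
function $y$ with
$$y_I=x_I,\qquad y(u)\in\CA_{\rho'}(u),\qquad
  \|y(u)-x\|_B\le\beta(u)+C\eta.$$
It is a profile, since $\alpha_0$ vanishes outside $I$.

{\it Upper bound.} By Proposition \ref{prop:upperZ} or \ref{prop:upperF} we can
produce $Q^y_{m,\alpha}$ with error $o(1)$, uniformly over $\Theta_n$. It remains
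to compare the hazards $h=x^\tr\alpha$ and $h+\zeta$, where
$\zeta=(y-x)^\tr\alpha$ satisfies $|\zeta|\le(\beta+C\eta)/\sqrt n$. Their
log-likelihood ratio is
$$\Lambda_n=\int{\zeta\over h}(\d N^*-Y^*h\,\d u)
  -\tfrac12\int{\zeta^2\over h^2}\,\d N^*+O(n^{-1/2}).$$
Take any sequence of $\alpha\in\Theta_n$, and a subsequence along which
$m\int S(u\midd x)\zeta^2/h\,\d u$ has a limit $R'$. Since $\eps_n\to0$, we
have $R'\le R+C\eta$. Under $Q_{m,\alpha}$, the central limit theorem and the
law of large numbers give $\Lambda_n\to_d{\rm N}(-\frac12R',R')$. Hence
$$\|Q^y_{m,\alpha}-Q_{m,\alpha}\|=\E(1-e^{\Lambda_n})^+
  \to2\Phi(\tfrac12\sqrt{R'})-1.$$
Letting $\eta\to0$ gives the upper bound.

{\it Lower bound.} Let $\cal V$ be the set of vectors with $|v_j|\le B_j$ for
$j\notin I$. The supremum of $v^\tr(x-y)$ over $\cal V$ is $\|y-x\|_B$ if
$y_I=x_I$, and is infinite otherwise. Since $\CA_\rho(u)$ is compact and
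convex, the minimax theorem gives
$$\beta(u)=\sup_{v\in\cal V}\{v^\tr x-\chi_u(v)\}.$$
By continuity in $u$ and compactness of $[0,\tau]$, there is a step function
$v$ with values in $\cal V$ such that
$v(u)^\tr x-\chi_u(v(u))\ge\beta(u)-\eta$ for all $u$. For this function,
$\Theta_n^v\subset\Theta_n$ when $n$ is large, and $R_v\ge R-C\eta$.
Apply Proposition \ref{prop:lower} and let $\eta\to0$.
\end{proof}

{\sc Remark.}
In case F, ordinary submodels correspond to particular surrogates $y$.
Among vectors that agree with $x$ on a set $J\supset I$, the quantity
$y^\tr\Gamma^{-1}y$ is smallest when
$$y_{J^c}-x_{J^c}=\Gamma_{J^cJ}\Gamma_{JJ}^{-1}x_J-x_{J^c}.$$
This is the bias function of Hjort (2026) for submodel $J$, with efficient
weights in place of constant ones. The optimum in (\ref{eq:beta}) may
change with time, and need not be of this form. Its structure in case F,
smallest worst-case bias for a given variance, is that of minimax affine
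estimation of a single functional (Donoho, 1994). Theorem
\ref{thm:selection} shows that solving this problem at each instant is
optimal among all procedures when the whole twin sample is the target.
It also shows that below smoothness $1/2$ the variance constraint must be
replaced by the zonoid constraint.

\section{Exact Calculations}
\label{section:calculations}

Let the first covariate equal 1, and let the other $q=r-1$ be bounded and
uncorrelated, with mean zero and variance one. In this section $x_j$ denotes
a component of the patient's vector, with $x_1=1$. Take
$\alpha_0=(h_0,0,\ldots,0)^\tr$, and let censoring be independent of the
covariates, with probability $L(u)$ of remaining uncensored up to $u$.
Then $\ZZ(u)=S_0(u)L(u)\ZZ(0)$, and $\Gamma(u)$ is $S_0(u)L(u)/h_0(u)$ times
the identity matrix. Hence
$$\kappa_Z=L(\tau)\,{\rm depth}(x),\qquad
  \kappa_F={L(\tau)\over1+\sum_{j\ge2}x_j^2},$$
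with ${\rm depth}(x)$ the zonoid depth in the covariate distribution.

For the average patient both numbers equal $L(\tau)$. For a patient outside
the closed convex hull of the covariate support, $\kappa_Z=0<\kappa_F$.
If the covariates are independent fair signs and the patient is a vertex of
the cube, only individuals at that same vertex can receive positive weight
in (\ref{eq:balance}). Thus
$$\kappa_Z=2^{-q}L(\tau),\qquad\kappa_F=L(\tau)/(1+q).$$
Without smoothness, then, the additive structure does not raise the rate of
exchange above that obtained by discarding everyone who differs from the
patient.

Next take $I=\{1\}$, so that $\kappa_I=L(\tau)$, and let $\rho<L(\tau)$.
For $s>1/2$, problem (\ref{eq:beta}) is to minimise
$\sum_{j\ge2}B_j|y_j-x_j|$ subject to $\sum_{j\ge2}y_j^2\le L(u)/\rho-1$.
If $x$ meets the constraint, then $y=x$. Otherwise a Lagrange multiplier gives
$$y_j(u)={\rm sign}(x_j)\min\{|x_j|,\lambda(u)B_j\},$$
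with $\lambda(u)$ chosen to make the constraint an equality. So covariate $j$
is fully included at time $u$ exactly when $|x_j|/B_j\le\lambda(u)$.
As censoring depletes the risk set, $\lambda(u)$ decreases. The first
covariates to lose full inclusion are those on which the patient is most
unusual, relative to the effect they can have.

Finally, consider one fair sign covariate, $x=(1,1)^\tr$, no censoring and
$h_0=1$. Both thresholds in (\ref{eq:kappa}) equal $1/2$, but the cost of
passing them differs. For $1/2\le\rho<1$ we have
$R=\rho(1-e^{-\tau})\beta^2$, where
$$\beta=B_2(2-1/\rho)\quad\hbox{for }s<1/2,\qquad
  \beta=B_2\{1-(1/\rho-1)^{1/2}\}\quad\hbox{for }s>1/2.$$
The first value comes from giving weight 1 to the patient's own group and
weight $2\rho-1$ to the other.

\section{Concluding Remarks}
\label{section:concluding}

We close with some comments on the scope of the results.

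\medskip
(1) Theorem \ref{thm:threshold} does not settle what happens at the
thresholds themselves, or between them when $s=1/2$. Apart from Theorem
\ref{thm:exact}, our results require bounded covariates, and so do not cover
the gamma covariates used for illustration in Hjort (2026).

\medskip
(2) The procedure of Proposition \ref{prop:upperF} uses the reference model,
though it works on a neighbourhood of fixed size. The profile of Theorem
\ref{thm:selection} uses the reference model and the bounds $B_j$. We have not
analysed versions in which the reference model is estimated.

\medskip
(3) Smoothness of $\alpha$ enters Proposition \ref{prop:upperF} only when
points are spread over their cells. Theorem \ref{thm:threshold}(ii) therefore
needs only the patient's own hazard $x^\tr\alpha$ to be uniformly H\"older of
order $s>1/2$. The separate components of $\alpha-\alpha_0$ may be merely
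measurable.

\medskip
(4) The deficiency is a worst-case criterion, taken over the parameter set
and over all uses of the twins. For one estimand under squared error the
cohort may be worth more than the threshold indicates, and data-driven
selection by the focussed information criterion may pay off at particular
parameter values. Our theorems describe what can be guaranteed for all foci
at once.

\medskip
(5) Everything rests on the fact that balancing covariates in
(\ref{eq:balance}) balances hazards, whatever $\alpha$ is. This fails in
Cox's model, and we leave the rate of exchange for that model open.

\section*{References}

\begin{enumerate}
\item Aalen, O.O. (1980). A model for nonparametric regression analysis of
counting processes. In {\it Mathematical Statistics and Probability Theory},
Lecture Notes in Statistics {\bf 2}, 1--25. Springer.

\item Andersen, P.K., Borgan, \O., Gill, R.D.~and Keiding, N. (1993).
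{\it Statistical Models Based on Counting Processes.} Springer.

\item Axelrod, B., Garg, S., Han, Y., Sharan, V.~and Valiant, G. (2024).
On the statistical complexity of sample amplification.
{\it Annals of Statistics}, {\bf 52}, 2767--2790.

\item Blackwell, D. (1953). Equivalent comparisons of experiments.
{\it Annals of Mathematical Statistics}, {\bf 24}, 265--272.

\item Brown, L.D.~and Zhang, C.-H. (1998). Asymptotic nonequivalence of
nonparametric experiments when the smoothness index is 1/2.
{\it Annals of Statistics}, {\bf 26}, 279--287.

\item Claeskens, G.~and Hjort, N.L. (2003). The focused information criterion.
{\it Journal of the American Statistical Association}, {\bf 98}, 900--916.

\item Donoho, D.L. (1994). Statistical estimation and optimal recovery.
{\it Annals of Statistics}, {\bf 22}, 238--270.

\item Gandy, A.~and Hjort, N.L. (2026). Focused information criteria for
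semiparametric linear hazard regression. arXiv:2603.02861.

\item Hansen, O.H.~and Torgersen, E.N. (1974). Comparison of linear normal
experiments. {\it Annals of Statistics}, {\bf 2}, 367--373.

\item Hjort, N.L. (2026). Focused information criteria for the linear hazard
regression model. arXiv:2605.04086.

\item Huffer, F.W.~and McKeague, I.W. (1991). Weighted least squares estimation
for Aalen's additive risk model.
{\it Journal of the American Statistical Association}, {\bf 86}, 114--129.

\item Jacod, J. (1975). Multivariate point processes: predictable projection,
Radon--Nikodym derivatives, representation of martingales.
{\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete},
{\bf 31}, 235--253.

\item Koshevoy, G.~and Mosler, K. (1997). Zonoid trimming for multivariate
distributions. {\it Annals of Statistics}, {\bf 25}, 1998--2017.

\item Le Cam, L. (1964). Sufficiency and approximate sufficiency.
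{\it Annals of Mathematical Statistics}, {\bf 35}, 1419--1455.

\item Lewis, P.A.W.~and Shedler, G.S. (1979). Simulation of nonhomogeneous
Poisson processes by thinning.
{\it Naval Research Logistics Quarterly}, {\bf 26}, 403--413.

\item Lou, M., Bresler, G.~and Pananjady, A. (2024). Computationally efficient
reductions between some statistical models. arXiv:2402.07717.

\item Massart, P. (1990). The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality.
{\it Annals of Probability}, {\bf 18}, 1269--1283.

\item Mu, X., Pomatto, L., Strack, P.~and Tamuz, O. (2021). From Blackwell
dominance in large samples to R\'enyi divergences and back again.
{\it Econometrica}, {\bf 89}, 475--506.

\item Nussbaum, M. (1996). Asymptotic equivalence of density estimation and
Gaussian white noise. {\it Annals of Statistics}, {\bf 24}, 2399--2430.

\item Ogata, Y. (1981). On Lewis' simulation method for point processes.
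{\it IEEE Transactions on Information Theory}, {\bf 27}, 23--31.

\item Thomassen, D., le Cessie, S., van Houwelingen, H.C.~and Steyerberg, E.W.
(2024). Effective sample size: a measure of individual uncertainty in
predictions. {\it Statistics in Medicine}, {\bf 43}, 1384--1396.

\item Torgersen, E. (1991). {\it Comparison of Statistical Experiments.}
Cambridge University Press.

\item Zubizarreta, J.R. (2015). Stable weights that balance covariates for
estimation with incomplete outcome data.
{\it Journal of the American Statistical Association}, {\bf 110}, 910--922.
\end{enumerate}

\end{document}
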